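\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\Reals{\mathbb{R}}
\def\deq{:=}
\def\eps{\varepsilon}
\def\sF{\mathsf{F}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}
\def\bdu{\boldsymbol{u}}
\def\E{\mathbf{E}}
\def\ReLU{\operatorname{ReLU}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Robust Analytic Recurrent Systems Have\\ Approximately Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Approximation theorems for temporal convolutional nets (TCNs) ask two things of an input-output map: continuity and approximately finite memory. For recurrent models, the second property is normally deduced from a stability hypothesis. We prove that a time-invariant real-analytic recurrent model with bounded state has approximately finite memory if and only if its input-output map is uniformly continuous in the supremum norm. This covers tanh, GRU, and LSTM networks with arbitrary weights, started at rest. It fails for ReLU and for $C^\infty$ recurrences. The modulus of continuity also controls the memory. A H\"older modulus forces a context length polynomial in $1/\eps$ and yields ReLU TCN approximations of polynomial size. A Lipschitz modulus forces context length $O(\eps^{-q})$, or $O(\log\frac1\eps)$ if $q=0$, where $q$ is an order of vanishing attached to the map. This bound is attained for every even $q$.
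\end{abstract}

\section{Introduction}

A temporal convolutional net (TCN) computes each output from a fixed number of recent inputs, so it can replace a recurrent model only if that model forgets its distant past. The relevant notions are \textit{fading memory} \citep{boyd85} and \textit{approximately finite memory} \citep{sandberg91,park92}. \citet{hanson19} bounded the width and depth of an approximating ReLU TCN in terms of two separate quantities, the context length and the modulus of continuity of the input-output map. They then estimated both quantities for incrementally stable recurrent models, extending a result of \citet{miller19} on contractions. More recently, \citet{bainier26} derived fading memory from incremental input-to-state stability in continuous time. \citet{petreczky26} showed that, for state-affine systems, uniform forgetting is always exponential and makes the minimal realizations stable. Each of these results starts from some form of decay in time.

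A modulus of continuity that is uniform in time expresses a property of a different kind. It says that a small error in every input sample causes only a small error in the output, and we will call this property \textit{robustness}. Robustness involves no decay. In fact, the peak-hold operator $y_t=\max\{0,u_0,\ldots,u_{t-1}\}$, which \citet{boyd85} used to separate continuity from fading memory, is $1$-Lipschitz and never forgets. It is also realized by a recurrence with a single ReLU. This raises the question of whether a tanh network or an LSTM can do the same. Can an analytic recurrent model be robust and still remember forever?

Several earlier results deduce forgetting from other kinds of insensitivity. Finite incremental $L^2$ gain implies incremental asymptotic stability under reachability and observability assumptions \citep{fromion96,waitman16}. There, the norm itself supplies the decay, since a disturbance of finite duration has a square-integrable effect. In the supremum norm the effect is merely bounded. For \textit{linear} time-varying systems a finite supremum-norm gain does suffice, given uniform controllability and observability \citep{silverman68}. For neural nets, \citet{maass99} obtain forgetting from Gaussian noise injected into the state, and \citet{wang24} obtain it from stability of approximation under perturbations of the weights. To our knowledge, the question above has not been considered.

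In this work, we show that the answer is no, with no assumption of stability, controllability, or observability. Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} proves that robustness and approximately finite memory are equivalent for analytic recurrent systems with bounded state, and bounds the context length in terms of the modulus of continuity. Section~\ref{sec:lip} gives a sharp bound for Lipschitz maps, and Section~\ref{sec:cons} draws consequences for incremental stability and for the size of TCNs. Section~\ref{sec:comparison} compares analytic models with other architectures and shows that none of the hypotheses can be dropped. Proofs not given in the text are in the Appendix.

\section{Analytic recurrent systems and approximately finite memory}
\label{sec:setup}

Fix $R>0$, let $U\deq[-R,R]$, and let $\cM(R)$ be the set of sequences $\bdu=(u_t)_{t\ge0}$ with values in $U$. We study the input-output map (i/o map) $(\sF\bdu)_t\deq y_t$ of the system
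\begin{align}\label{eq:system}
	x_{t+1}=f(x_t,u_t),\qquad y_t=g(x_t),\qquad x_0=\xi\in\Reals^n.
\end{align}
Inputs and outputs are scalar to keep the notation light. Throughout, $\|\cdot\|$ is the supremum norm or the matrix norm it induces.

\begin{assumption}\label{as:analytic} There is a compact set $K\subset\Reals^n$ with $\xi\in K$ and $f(K\times U)\subseteq K$. The maps $f$ and $g$ are real-analytic on neighborhoods of $K\times U$ and $K$, respectively.
\end{assumption}

It is convenient to treat finite inputs as words. Let $U^*$ be the set of finite words over $U$, including the empty word. We write $|w|$ for length, $aw$ for concatenation, $w_{1:\ell}$ for the first $\ell$ letters of $w$, and $0^j$ for a word of $j$ zeros. Let $\varphi_w(x)$ be the state reached from $x$ under the input $w$, and put
\begin{align*}
	H_x(w)\deq g(\varphi_w(x)),\qquad H\deq H_\xi .
\end{align*}
Then $(\sF\bdu)_t=H(u_0\cdots u_{t-1})$ and $H(aw)=H_{\varphi_a(\xi)}(w)$. For each $\ell$, the function $(x,w)\mapsto H_x(w)$ is analytic near $K\times U^\ell$.

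\begin{assumption}\label{as:TI} The map $\sF$ is time-invariant: $g(\xi)=0$ and $H(0w)=H(w)$ for all $w\in U^*$.
\end{assumption}

\begin{remark}{\em Assumption~\ref{as:TI} holds if the system starts at rest, that is, if $f(\xi,0)=\xi$ and $g(\xi)=0$. Tanh networks and GRUs with analytic readout satisfy Assumption~\ref{as:analytic} with $K=[-1,1]^n$. In a standard LSTM, the forget gates depend only on the input and on a hidden vector in a cube, so they are bounded by some $\lambda<1$. The interval $|c|\le1/(1-\lambda)$ is then invariant for each cell. In all three cases $K$ is a box, so a rest state exists by Brouwer's theorem, after a constant is subtracted from $g$.}
\end{remark}

For time-invariant maps, the definition of \citet{sandberg91} takes the following form.

\begin{definition} The map $\sF$ has {\em approximately finite memory} on $\cM(R)$ if for every $\eps>0$ there is an $m$ such that $|H(aw)-H(w)|\le\eps$ for all $a\in U^*$ and $w\in U^m$. The least such $m$ is the {\em context length} $m^*_\sF(\eps)$.
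\end{definition}

\begin{definition} The {\em modulus of continuity} of $\sF$ is
\begin{align*}
	\omega(\delta)\deq\sup\big\{|H(a)-H(a')| : a,a'\in U^*,\ |a|=|a'|,\ \|a-a'\|\le\delta\big\}.
\end{align*}
We call $\sF$ {\em robust} if $\omega(\delta)\to0$ as $\delta\to0$. We call it {\em H\"older} if $\omega(\delta)\le L\delta^\alpha$ for some $L,\alpha>0$, and {\em Lipschitz} if this holds with $\alpha=1$.
\end{definition}

Thus $\omega$ is the supremum over $t$ of the moduli $\omega_{t,\sF}$ of \citet{hanson19}, and robustness is uniform continuity of $\sF:\cM(R)\to\ell^\infty$. A \textit{ReLU TCN} is a map $(\widehat\sF\bdu)_t=\widehat f(u_{t-m},\ldots,u_t)$, where $\widehat f$ is a feedforward ReLU net and $u_s=0$ for $s<0$.

We will need to vary the input amplitude. For $0\le\rho\le R$, let $U_\rho\deq[-\rho,\rho]$, let $K_\rho\subseteq K$ be the closure of $\{\varphi_a(\xi):a\in U_\rho^*\}$, and define
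\begin{align*}
	\mu_\rho(m)\deq\sup\big\{|H(aw)-H(a'w)| : a,a'\in U_\rho^*,\ w\in U_\rho^m\big\}.
\end{align*}
This quantity is nonincreasing in $m$. Padding with initial zeros shows that we may take $|a|=|a'|$ in the supremum. Approximately finite memory is equivalent to $\mu_R(m)\to0$, and $\mu_R(m)\le\eps$ implies $m^*_\sF(\eps)\le m$.

\section{The memory theorem}
\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main} Under Assumptions~\ref{as:analytic} and \ref{as:TI}, the following are equivalent:
\begin{enumerate}
	\item[(a)] $\sF$ is robust;
	\item[(b)] $\sF$ has approximately finite memory on $\cM(R)$;
	\item[(c)] for every $\eps>0$ there is a ReLU TCN $\widehat\sF$ with $\sup_{\bdu\in\cM(R)}\|\sF\bdu-\widehat\sF\bdu\|\le\eps$.
\end{enumerate}
When they hold, there are constants $C,p,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $0<\eta\le R$,
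\begin{align}\label{eq:main}
	\omega(\eta)\le\delta^p/C\quad\Longrightarrow\quad m^*_\sF\big(4\omega(\delta)\big)\le C\delta^{-p}\eta^{-2}.
\end{align}
In particular, if $\sF$ is H\"older, then $m^*_\sF(\eps)\le{\rm poly}(1/\eps)$.
\end{theorem}

\begin{remark}{\em Suppose that a tanh network, GRU, or LSTM started at rest does not have approximately finite memory. Then there is an $\eps_0>0$ such that some pairs of inputs, arbitrarily close in the supremum norm, produce outputs at least $\eps_0$ apart.}
\end{remark}

\begin{remark}{\em All constants depend on the system and on $R$. They come from compactness arguments, and we do not estimate them.}
\end{remark}

The idea of the proof is as follows. Since the state is finite-dimensional, a small change of the past can usually be imitated \textit{exactly} by a small change of the next few inputs. If the past mattered at a distant time, then every later block of inputs would matter too. This is impossible, because a bounded function cannot depend appreciably on each of many independent random blocks. Robustness allows us to randomize the blocks at little cost. The remaining difficulty is that the system might approach states where the imitation breaks down. We exclude this by raising the input amplitude continuously from $0$ to $R$.

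\subsection{Rank and regular states}

We use a differential rank of the kind familiar from nonlinear realization theory \citep{sontag79,jakubczyk80}.

\begin{definition}\label{def:rank} The {\em rank} $r$ of $\sF$ is the maximum, over all $t\ge1$ and $b\in U^t$, of the dimension of
$\operatorname{span}\{\nabla_bH(bv):v\in U^*\}\subseteq\Reals^t$.
\end{definition}

Since $H(bv)$ depends on $b$ only through $\varphi_b(\xi)$, we have $r\le n$. If $r=0$, then $H\equiv0$ and all our claims about $\sF$ are trivial, so we assume $r\ge1$.

A \textit{test} $\tau=(\ell,S,v_1,\ldots,v_r)$ consists of a length $\ell$, a set $S\subseteq\{1,\ldots,\ell\}$ of size $r$, and words $v_i\in U^*$. For $x\in K$ and $w\in U^\ell$, put
\begin{align*}
	D_\tau(x,w)\deq\det\Big[\frac{\partial}{\partial w_j}H_x(wv_i)\Big]_{1\le i\le r,\ j\in S}.
\end{align*}
For longer or infinite $w$, set $D_\tau(x,w)\deq D_\tau(x,w_{1:\ell})$. We call $x\in K$ \textit{regular} if $D_\tau(x,\cdot)\not\equiv0$ on $U^\ell$ for some test $\tau$. Regular states have three properties:
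\begin{enumerate}
	\item[(R1)] They form a relatively open subset of $K$, by continuity.
	\item[(R2)] If $\varphi_a(x)$ is regular, then so is $x$. Indeed, shifting $\ell$ and $S$ by $|a|$ gives a test $\tau'$ with $D_{\tau'}(x,aw)=D_\tau(\varphi_a(x),w)$.
	\item[(R3)] If $H_x=H$ on $U^*$, then $x$ is regular, by the definition of $r$.
\end{enumerate}

\begin{definition}\label{def:order} For $0<\rho\le R$, let $q_\rho$ be the least $q\in\{0,1,\ldots,\infty\}$ with the following property: for every $x\in K_\rho$ and every infinite sequence $w$ in $U_\rho$, there are a test $\tau$ and a multi-index $\nu$ with $|\nu|\le q$ and $\partial_w^\nu D_\tau(x,w)\ne0$. If there is no such $q$, set $q_\rho=\infty$. The {\em order} of $\sF$ is $q_R$.
\end{definition}

The functions $H_x$, $x\in K_R$, are exactly the pointwise limits of the functions $H(a\,\cdot)$, $a\in U^*$. Hence the order, like the rank, does not depend on the realization.

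\begin{proposition}\label{prop:order} Let $\rho>0$, and suppose that every state in $K_\rho$ is regular. Then $q\deq q_\rho$ is finite. Moreover, there are an integer $k$, a finite set $\cT$ of tests of length at most $k$, and constants $c_0>0$ and $0<\delta_0\le\min\{1,\rho\}$ with the following property. For every $x\in K_\rho$ and every cube $Q\subseteq U_\rho^k$ of side $\delta\le\delta_0$, some $\tau\in\cT$ satisfies
\begin{align*}
	\frac1{{\rm vol}(Q)}\int_Q|D_\tau(x,w)|\,{\rm d}w\ge c_0\delta^q.
\end{align*}
\end{proposition}

\subsection{Coupling and forgetting}

In this subsection, $\rho$ satisfies the hypothesis of Proposition~\ref{prop:order}, and $q,k,\delta_0$ are as in that proposition. The next statement makes the imitation step precise: two nearby pasts can be continued so that no future input tells them apart.

\begin{proposition}\label{prop:coupling} There are constants $c_1,C_1>0$ with the following property. Let $Q\subseteq U_\rho^k$ be a cube of side $\delta\le\delta_0$, and let $a,a'\in U_\rho^*$ have equal length and satisfy $\omega(\|a-a'\|)\le c_1\delta^{2q+2}$. Then there are jointly distributed random words $W,W'\in Q$ such that
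\begin{align}\label{eq:merge}
	H(aWv)=H(a'W'v)\qquad\text{for all }v\in U^*,
\end{align}
and each of $W,W'$ has density at most $\Gamma\deq C_1\delta^{-k(2q+1)}$ with respect to the uniform distribution on $Q$.
\end{proposition}

Couplings built from controllability are a known route to mixing \citep{shirikyan17}, and the martingale argument below is in the spirit of the zero--two law \citep{derriennic76}. In our setting the coupling comes from maximality of the rank, and it need not bring the two states together.

\begin{proposition}\label{prop:forget} There is a constant $C_2$ such that, if $0<\delta\le\delta_0$, $0<\eta\le\rho$, and $\omega(\eta)\le c_1\delta^{2q+2}$, then $\mu_\rho(m)\le4\omega(\delta)$ for some $m\le C_2\delta^{-2k(2q+1)}\eta^{-2}$. In particular, $\mu_\rho(m)\to0$ if $\sF$ is robust.
\end{proposition}

\begin{proof} Fix $J\ge1$ and a word $w=w^1\cdots w^J$ with blocks $w^j\in U_\rho^k$. Choose cubes $Q_j\subseteq U^k_\rho$ of side $\delta$ with $w^j\in Q_j$. Let $V^1,\ldots,V^J$ be independent, with $V^j$ uniform on $Q_j$. For a deterministic word $b$ and $0\le j\le J$, put $G_j(b)\deq\E H(bV^{j+1}\cdots V^J)$. For any $a\in U^*_\rho$, the sequence $M_j\deq G_j(aV^1\cdots V^j)$ is a martingale, and
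\begin{align}\label{eq:noise}
	|M_J-H(aw)|\le\omega(\delta).
\end{align}
The variance of $M_J$ is therefore at most $\omega(\delta)^2$. Orthogonality of the increments and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:increments}
	\sum_{j=1}^J\E|M_j-M_{j-1}|\le\sqrt J\,\omega(\delta).
\end{align}

Let $a'\in U_\rho^*$ have the same length as $a$, and define $M'_j$ from $a'$ and the same blocks $V^j$. Suppose first that $\|a-a'\|\le\eta$. Fix $j$ and the values of $V^{<j}\deq V^1\cdots V^{j-1}$. The words $b=aV^{<j}$ and $b'=a'V^{<j}$ are still within distance $\eta$, so Proposition~\ref{prop:coupling} gives $W,W'\in Q_j$ with $G_j(bW)=G_j(b'W')$. Thus
\begin{align*}
	|G_{j-1}(b)-G_{j-1}(b')|\le\E|G_j(bW)-G_{j-1}(b)|+\E|G_j(b'W')-G_{j-1}(b')|.
\end{align*}
By the density bound, for every value of $V^{<j}$,
\begin{align*}
	|M_{j-1}-M'_{j-1}|\le\Gamma\,\E\big[\,|M_j-M_{j-1}|+|M'_j-M'_{j-1}|\ \big|\ V^{<j}\big].
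\end{align*}
The expectation of the left-hand side is at least $|M_0-M_0'|$. Averaging over $j$ and using \eqref{eq:increments}, we get
\begin{align}\label{eq:close}
	|G_0(a)-G_0(a')|\le2\Gamma\omega(\delta)/\sqrt J .
\end{align}

For general $a,a'$ of equal length, cut the segment between them into $N=\lceil2\rho/\eta\rceil$ equal pieces and apply \eqref{eq:close} to each piece. Together with \eqref{eq:noise} at the two endpoints, this yields
\begin{align*}
	|H(aw)-H(a'w)|\le2\omega(\delta)+2N\Gamma\omega(\delta)/\sqrt J.
\end{align*}
Now take $J=\lceil(N\Gamma)^2\rceil$ and $m=kJ$.
\end{proof}

\subsection{Continuation in the input amplitude}

We have seen that regularity implies forgetting. Conversely, forgetting implies regularity, and it does so at a slightly larger amplitude.

\begin{proposition}\label{prop:open} Let $\sF$ be robust, let $0\le\rho\le R$, and suppose that $\mu_\rho(m)\to0$. Then, for some $\gamma>0$, every state in $K_{\min\{\rho+\gamma,R\}}$ is regular.
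\end{proposition}

\begin{proof} Suppose not, and let $\rho_j\deq\min\{\rho+1/j,R\}$. For each $j\ge1$ there is a nonregular $x_j\in K_{\rho_j}$. By (R2), the state $z_j\deq\varphi_{0^j}(x_j)$ is nonregular. By (R1), so is any limit point $z\in K$ of $(z_j)$.

Let $a\in U_{\rho_j}^*$, and let $\bar a$ be obtained by clipping each letter of $a$ to $U_\rho$. For $w\in U_\rho^*$, time invariance gives
\begin{align}\label{eq:reset}
	|H(a0^jw)-H(w)|\le\omega(1/j)+|H(\bar a0^jw)-H(0^jw)|\le\omega(1/j)+\mu_\rho(j).
\end{align}
Since $x_j$ is a limit of states $\varphi_a(\xi)$ of this kind, the same bound holds for $|H_{z_j}(w)-H(w)|$. Hence $H_z=H$ on $U_\rho^*$.

If $\rho>0$, this identity extends by analyticity from each cube $U_\rho^\ell$ to $U^\ell$. If $\rho=0$, then $\bar a$ consists of zeros, so \eqref{eq:reset} already holds for all $w\in U^*$. In both cases $H_z=H$ on $U^*$. By (R3), $z$ is regular, which is a contradiction.
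\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}] Assume (a), and let $\rho_*$ be the supremum of all $\rho\in[0,R]$ with $\mu_\rho(m)\to0$. This set contains $0$, since $\mu_0\equiv0$. Clipping the inputs shows that $\mu_{\rho_*}(m)\le\mu_\rho(m)+2\omega(\rho_*-\rho)$ for $\rho\le\rho_*$, so $\mu_{\rho_*}(m)\to0$.

By Proposition~\ref{prop:open}, all states in $K_{\rho'}$ are regular, where $\rho'=\min\{\rho_*+\gamma,R\}$ for some $\gamma>0$. By Proposition~\ref{prop:forget}, $\mu_{\rho'}(m)\to0$. Therefore $\rho'=\rho_*=R$. This proves (b), and it also shows that
\begin{align}\label{eq:allregular}
	\text{every state in $K_R$ is regular.}
\end{align}
Proposition~\ref{prop:forget} with $\rho=R$ now gives \eqref{eq:main} with $p=2k(2q+1)$. If $\omega(\delta)\le L\delta^\alpha$, then for small $\eps$ we may take $\delta=(\eps/(4L))^{1/\alpha}$ and $\eta=(\delta^p/(CL))^{1/\alpha}$, which gives the polynomial bound.

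The implication (b)$\Rightarrow$(c) is known \citep{sandberg91,hanson19}: take $m=m^*_\sF(\eps/2)$ and approximate the continuous function $H$ on $U^m$ to within $\eps/2$ by a ReLU net. Finally, every ReLU TCN is Lipschitz in the supremum norm, and a uniform limit of Lipschitz maps is uniformly continuous. Thus (c) implies (a).
\end{proof}

\section{Lipschitz systems}
\label{sec:lip}

By \eqref{eq:allregular} and Proposition~\ref{prop:order}, every robust map satisfying our assumptions has finite order. For Lipschitz maps, the order bounds the growth exponent of the context length.

\begin{theorem}\label{thm:lip} Suppose that Assumptions~\ref{as:analytic} and \ref{as:TI} hold and that $\sF$ is Lipschitz, of order $q$. Then, as $\eps\to0$,
\begin{align*}
	m^*_\sF(\eps)=\begin{cases}O(\log\frac1\eps),&q=0,\\ O(\eps^{-q}),&q\ge1.\end{cases}
\end{align*}
For every even $q$, this rate is attained by a polynomial system of order $q$ with one state variable.
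\end{theorem}

\begin{remark}{\em The case $q=0$ is a nonlinear counterpart of the theorem of \citet{silverman68}, with the nonvanishing minors $D_\tau$ playing the role of uniform controllability. For state-affine systems, uniform forgetting is always exponential \citep{petreczky26}. The examples with $q\ge2$ show that this does not extend to polynomial systems.}
\end{remark}

\begin{proof} Let $\omega(\delta)\le L\delta$, so that the gradient of $H$ has $\ell^1$ norm at most $L$ on every cube $U^t$. Take $k,\cT,c_0,\delta_0$ from Proposition~\ref{prop:order} with $\rho=R$. For $a\in U^t$ and $h\in\Reals^t$, let $\partial_h$ denote differentiation along $h$ in the first $t$ letters, and define the seminorm
\begin{align*}
	|h|_a\deq\sup_{v\in U^*}|\partial_hH(av)|\le L\|h\|.
\end{align*}
We write $|h|_{aw}$ for the seminorm at $aw$ of $h$ extended by zeros. Clearly $|h|_{aw}\le|h|_a$.

1) \textit{A deterministic estimate.} Let $w=w^1\cdots w^J$ with $w^j\in U^k$. Let $x^j$ be the state reached from $\xi$ under $aw^1\cdots w^{j-1}$, and put
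\begin{align*}
	\zeta_j\deq\frac1{r!L^r}\max_{\tau\in\cT}|D_\tau(x^j,w^j)|\in[0,1].
\end{align*}
We claim that
\begin{align}\label{eq:det}
	|h|_{aw}\sum_{j=1}^J\zeta_j\le|h|_a.
\end{align}
Fix $v\in U^*$ and $j$, and let $\tau=(\ell,S,v_1,\ldots,v_r)$ attain the maximum in $\zeta_j$. Split $awv=bv_0$, where $b=aw^1\cdots w^{j-1}w^j_{1:\ell}$. Differentiate the $r+1$ functions $b\mapsto H(bv_i)$, $0\le i\le r$, along $h$ and along the $r$ letters $w^j_s$, $s\in S$. By Definition~\ref{def:rank}, the resulting square matrix is singular.

Expand its determinant along the row $i=0$. The cofactor of $\partial_hH(awv)$ is $\pm D_\tau(x^j,w^j)$. Each other cofactor has one column with entries bounded by $|h|_a$ and $r-1$ columns with entries bounded by $L$, so its absolute value is at most $r!L^{r-1}|h|_a$. Hence
\begin{align*}
	\zeta_j\,|\partial_hH(awv)|\le\frac{|h|_a}L\sum_{s=1}^k\Big|\frac{\partial H(awv)}{\partial w^j_s}\Big|.
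\end{align*}
Sum over $j$, use the $\ell^1$ bound on the gradient, and take the supremum over $v$. This proves \eqref{eq:det}.

2) \textit{Randomization.} Let $\delta\le\delta_0$. Replace $w$ by $V=V^1\cdots V^J$, where the $V^j$ are independent and uniform on cubes in $U^k$ of side $\delta$ that contain $w^j$. By Proposition~\ref{prop:order}, $\E[\zeta_j\mid V^{<j}]\ge\kappa\delta^q$ with $\kappa\deq c_0/(r!L^r)$. Since $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$, we get $\E\exp(-\sum_j\zeta_j)\le\exp(-\kappa\delta^qJ/2)$. Choose $J=J(\delta)\deq\lceil22/(\kappa\delta^q)\rceil$. By Markov's inequality, the event $\sum_j\zeta_j<8$ has probability at most $e^{-3}<1/8$. Together with \eqref{eq:det} and $|h|_{aV}\le|h|_a$, this gives
\begin{align}\label{eq:quarter}
	\E|h|_{aV}\le\tfrac14|h|_a\qquad\text{for all $a$ and $h$.}
\end{align}

3) \textit{Iteration.} For $a,a'\in U^t$, let $d(a,a')$ be the infimum of the length $\int|\dot\gamma(s)|_{\gamma(s)}\,{\rm d}s$ over polygonal paths $\gamma$ from $a$ to $a'$ in $U^t$. The seminorm is lower semicontinuous in $(a,h)$, hence measurable. The function $d$ is a pseudometric, and
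\begin{align*}
	|H(a)-H(a')|\le d(a,a')\le L\|a-a'\|.
\end{align*}
Given $\gamma$, Tonelli's theorem and \eqref{eq:quarter} provide a value of $V$ for which the path $s\mapsto\gamma(s)V$ has at most one quarter of the length of $\gamma$. Also $d(aw,aV)\le L\delta$, and likewise for $a'$. Therefore
\begin{align*}
	d(aw,a'w)\le2L\delta+\tfrac14d(a,a')\qquad\text{for every }w\in U^{kJ(\delta)}.
\end{align*}
Apply this successively with $\delta_i=2^{-i}\delta_0$, $i\ge1$, and let $m_i\deq k\sum_{j=1}^iJ(\delta_j)$. Since $d(a,a')\le2LR$ and $\delta_0\le R$, induction gives $d(aw,a'w)\le4LR\,2^{-i}$ for all $w\in U^{m_i}$. Thus $\mu_R(m_i)\le4LR\,2^{-i}$. The upper bounds follow, because $m_i=O(i)$ if $q=0$ and $m_i=O(2^{iq})$ otherwise.

4) \textit{Sharpness.} Let $R=1$, $K=[-1,1]$, $\xi=0$, and $g(x)=x$. For $q=0$, take $f(x,u)=(x+u)/2$. For even $q\ge2$, take
\begin{align*}
	f(x,u)=x+\lambda(u-x)^{q+1},\qquad\lambda\deq\frac1{(q+1)2^q}.
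\end{align*}
On $K\times U$, the value $f(x,u)$ lies between $x$ and $u$, and the two partial derivatives of $f$ are nonnegative with sum $1$. So $K$ is invariant and $\sF$ is $1$-Lipschitz. The rank is $1$. The test with $\ell=1$ and empty $v_1$ has $D_\tau(x,w)=2^{-q}(w-x)^q$, so the order is at most $q$.

Under the input $1,0,0,\ldots$ we have $x_1=\lambda$ and $x_{t+1}=x_t(1-\lambda x_t^q)$ for $t\ge1$. The increments of $x_t^{-q}$ are bounded, so $x_t=\Omega(t^{-1/q})$ and $m^*_\sF(\eps)=\Omega(\eps^{-q})$. By the upper bound, the order is exactly $q$.
\end{proof}

Theorem~\ref{thm:lip} applies to marginal systems, for which contraction arguments give no decay. Let $f$ and $g$ be analytic everywhere, let the system start at rest, and suppose that for some norm $\|\cdot\|_\circ$ on $\Reals^n$ and some $L>0$,
\begin{align}\label{eq:nonexp}
	\|f(x,u)-f(x',u')\|_\circ\le\max\big\{\|x-x'\|_\circ,\ L|u-u'|\big\}.
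\end{align}
Then the ball of radius $LR$ about $\xi$ is invariant and $\sF$ is Lipschitz. Hence $m^*_\sF(\eps)\le{\rm poly}(1/\eps)$, although \eqref{eq:nonexp} asserts no strict decrease.

\section{Incremental stability and the size of TCNs}
\label{sec:cons}

The system \eqref{eq:system} is \textit{uniformly asymptotically incrementally stable} on $K_R$ if
\begin{align*}
	\|\varphi_w(x)-\varphi_w(x')\|\le\beta(\|x-x'\|,|w|)\qquad\text{for all }x,x'\in K_R,\ w\in U^*,
\end{align*}
where $\beta$ is of class $\mathcal{KL}$. This means that $\beta$ is continuous, increases from $0$ in its first argument, and decreases to $0$ in its second. \citet[Section~4]{hanson19} derive their bounds on the modulus of continuity from this property, with $\beta$ summable in time. For analytic systems, the implication can be reversed.

\begin{corollary}\label{cor:UAIS} Let Assumption~\ref{as:analytic} hold, with $f(\xi,0)=\xi$. Then the system is uniformly asymptotically incrementally stable on $K_R$ if and only if the input-to-state map $\bdu\mapsto(x_t)_{t\ge0}$ is uniformly continuous on $\cM(R)$ in the supremum norm.
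\end{corollary}

\begin{proof} We apply Theorem~\ref{thm:main} with each coordinate of $x-\xi$ as the output. Incremental stability gives $\mu_R(m)\le\beta({\rm diam}(K_R),m)\to0$ for each coordinate, and hence robustness.

Conversely, suppose that each coordinate is robust. Then each has approximately finite memory, and by density of the reachable states in $K_R$,
\begin{align*}
	\chi_1(m)\deq\sup\big\{\|\varphi_w(x)-\varphi_w(x')\|:x,x'\in K_R,\ |w|\ge m\big\}\to0.
\end{align*}
Let $\chi_2(s)$ be the supremum of the same distance over all $w\in U^*$ and all $x,x'\in K_R$ with $\|x-x'\|\le s$. Long words are controlled by $\chi_1$, and words of bounded length by uniform continuity. So $\chi_2(s)\to0$ as $s\to0$. The distance is at most $\sqrt{\chi_2(\|x-x'\|)\,\chi_1(|w|)}$. To obtain $\beta$, majorize the bounded monotone functions $\chi_1,\chi_2$ by continuous strictly monotone functions that also tend to $0$ at infinity and at the origin, respectively.
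\end{proof}

The general depth bound of \citet{hanson19} is exponential in the context length. For analytic systems, the standard device of unrolling the recurrence avoids this loss.

\begin{corollary}\label{cor:TCN} Under Assumptions~\ref{as:analytic} and \ref{as:TI}, a H\"older map $\sF$ can be approximated to within $\eps$, uniformly on $\cM(R)$, by a ReLU TCN with ${\rm poly}(1/\eps)$ weights.
\end{corollary}

\section{Comparison with other architectures}
\label{sec:comparison}

Theorem~\ref{thm:main} deduces approximately finite memory from analyticity, uniform continuity, time invariance, and boundedness of the state. Each example below lacks one of these four properties and fails to have approximately finite memory. We take $R=1$ throughout.

\paragraph{ReLU and smooth recurrences.} Let $f(x,u)=x+\psi(u-x)$, $g(x)=x$, and $\xi=0$. Here $\psi$ is nondecreasing and $1$-Lipschitz, vanishes on $(-\infty,0]$, and has $\psi(1)>0$. The interval $[0,1]$ is invariant, and \eqref{eq:nonexp} holds with $L=1$, so $\sF$ is $1$-Lipschitz. However, $H(1\,0^m)=\psi(1)$ for all $m$. The choice $\psi=\ReLU$ gives the peak-hold operator, and $\psi$ can also be taken to be $C^\infty$. Thus one ReLU unit can combine robustness with permanent memory, while no tanh network, GRU, or LSTM started at rest can do so.

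\paragraph{Continuity that is not uniform.} Take the state $(c,y)$ with output $y$, the initial state $\xi=(1,0)$, and the polynomial update $f((c,y),u)=((1-u^2)c,\,uc)$. Both assumptions hold with $K=[0,1]\times[-1,1]$, and $y_{t+1}=u_t\prod_{s<t}(1-u_s^2)$.

The map $\sF:\cM(1)\to\ell^\infty$ is continuous at every $\bdu$. Indeed, either the products decrease to $0$, or else $u_t\to0$. In both cases, all sufficiently late outputs are small for all inputs sufficiently close to $\bdu$, and the finitely many earlier outputs are continuous. Yet $H(1\,0^m\,1)=0$ and $H(0^m\,1)=1$ for all $m$.

\paragraph{Systems not started at rest.} With the same state, output, and initial condition, let $f((c,y),u)=(0,\,y+cu)$. The set $\{\xi\}\cup(\{0\}\times[-1,1])$ is invariant, and $y_t=u_0$ for all $t\ge1$. This map is $1$-Lipschitz and never forgets.

\paragraph{Unbounded states.} An unbounded state can make analytic dynamics converge to nonanalytic dynamics, which gives the last example.

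\begin{proposition}\label{prop:unbounded} There is a system \eqref{eq:system} on $\Reals^2$, started at rest and with $f$ and $g$ analytic everywhere, whose i/o map is Lipschitz but does not have approximately finite memory on $\cM(1)$.
\end{proposition}

Our proofs use the analyticity of both $f$ and $g$. We do not know whether the equivalence in Theorem~\ref{thm:main} remains true when $f$ is analytic and $g$ is only continuous.

\begin{thebibliography}{99}

\bibitem[Bainier et~al.(2026)]{bainier26}
G.~Bainier, A.~Chaillet, R.~Sepulchre, and A.~Franci.
State-space fading memory. arXiv:2603.23814, 2026.

\bibitem[Boyd and Chua(1985)]{boyd85}
S.~Boyd and L.~O. Chua.
Fading memory and the problem of approximating nonlinear operators with Volterra series.
\emph{IEEE Transactions on Circuits and Systems}, 32(11):1150--1161, 1985.

\bibitem[Derriennic(1976)]{derriennic76}
Y.~Derriennic.
Lois ``z\'ero ou deux'' pour les processus de Markov. Applications aux marches al\'eatoires.
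\emph{Annales de l'Institut Henri Poincar\'e B}, 12, 1976.

\bibitem[Fromion et~al.(1996)]{fromion96}
V.~Fromion, S.~Monaco, and D.~Normand-Cyrot.
Asymptotic properties of incrementally stable systems.
\emph{IEEE Transactions on Automatic Control}, 41, 1996.

\bibitem[Hanson and Raginsky(2019)]{hanson19}
J.~Hanson and M.~Raginsky.
Universal approximation of input-output maps by temporal convolutional nets.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Jakubczyk(1980)]{jakubczyk80}
B.~Jakubczyk.
Existence and uniqueness of realizations of nonlinear systems.
\emph{SIAM Journal on Control and Optimization}, 18, 1980.

\bibitem[Maass and Sontag(1999)]{maass99}
W.~Maass and E.~D. Sontag.
Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages.
\emph{Neural Computation}, 11, 1999.

\bibitem[Miller and Hardt(2019)]{miller19}
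J.~Miller and M.~Hardt.
Stable recurrent models.
In \emph{International Conference on Learning Representations}, 2019.

\bibitem[Park and Sandberg(1992)]{park92}
J.~Park and I.~W. Sandberg.
Criteria for the approximation of nonlinear systems.
\emph{IEEE Transactions on Circuits and Systems I}, 39, 1992.

\bibitem[Petreczky et~al.(2026)]{petreczky26}
M.~Petreczky, J.-P. Ortega, F.~Rossmannek, and B.~Dar\'oczy.
Stability of input-output maps and their minimal realizations in state-linear, state-affine, LPV, and linear switched systems.
arXiv:2607.03849, 2026.

\bibitem[Sandberg(1991)]{sandberg91}
I.~W. Sandberg.
Structure theorems for nonlinear systems.
\emph{Multidimensional Systems and Signal Processing}, 2, 1991.

\bibitem[Shirikyan(2017)]{shirikyan17}
A.~Shirikyan.
Controllability implies mixing. I. Convergence in the total variation metric.
\emph{Russian Mathematical Surveys}, 72, 2017.

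\bibitem[Silverman and Anderson(1968)]{silverman68}
L.~M. Silverman and B.~D.~O. Anderson.
Controllability, observability and stability of linear systems.
\emph{SIAM Journal on Control}, 6, 1968.

\bibitem[Sontag(1979)]{sontag79}
E.~D. Sontag.
\emph{Polynomial Response Maps}. Springer, 1979.

\bibitem[Waitman et~al.(2016)]{waitman16}
S.~Waitman, P.~Massioni, L.~Bako, G.~Scorletti, and V.~Fromion.
Incremental analysis of nonlinear systems with efficient methods for piecewise-affine systems.
arXiv:1611.08322, 2016.

\bibitem[Wang et~al.(2024)]{wang24}
S.~Wang, Z.~Li, and Q.~Li.
Inverse approximation theory for nonlinear recurrent neural networks.
In \emph{International Conference on Learning Representations}, 2024.

\bibitem[Yarotsky(2017)]{yarotsky17}
D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\newpage
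\appendix
\section{Omitted proofs}

\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\begin{proof}[Proof of Proposition~\ref{prop:order}] Let $x\in K_\rho$, and let $\tau$ be a test of length $\ell$ with $D_\tau(x,\cdot)\not\equiv0$. This function is analytic near the connected set $U^\ell$, so at every $w$ one of its partial derivatives $\partial_w^\nu D_\tau(x,w)$ is nonzero. The open sets $\{(x,w):\partial^\nu_wD_\tau(x,w)\ne0\}$ therefore cover $K_\rho\times U_\rho^{\mathbb N}$, which is compact in the product topology. A finite subcover shows that $q=q_\rho<\infty$.

Now take a finite subcover that uses only multi-indices with $|\nu|\le q$. Let $\cT$ be the set of tests that occur in it, and let $k$ be their largest length. By compactness, there is a $c>0$ with
\begin{align}\label{eq:jet}
	\max_{\tau\in\cT}\max_{|\nu|\le q}|\partial_w^\nu D_\tau(x,w)|\ge c\qquad\text{on }K_\rho\times U_\rho^k.
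\end{align}
Let $Q$ have center $w$ and side $\delta\le1$, and let $\tau$ attain the maximum in \eqref{eq:jet} at $(x,w)$. For $z\in[-\frac12,\frac12]^k$, Taylor's formula gives
\begin{align*}
	D_\tau(x,w+\delta z)=\sum_{|\nu|\le q}\frac{\partial^\nu_wD_\tau(x,w)}{\nu!}\,\delta^{|\nu|}z^\nu+O(\delta^{q+1}),
\end{align*}
uniformly in $x,w,\tau$. The polynomial in $z$ has a coefficient of absolute value at least $c\delta^q/q!$. All norms on polynomials of degree at most $q$ in $k$ variables are equivalent, so its $L^1$ norm on $[-\frac12,\frac12]^k$ is at least $2c_0\delta^q$ for some fixed $c_0>0$. If $\delta_0$ is small enough, the remainder is at most $c_0\delta^q$ for all $\delta\le\delta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}] For $s\in[0,1]$, let $a_s\deq(1-s)a+sa'$ and $x_s\deq\varphi_{a_s}(\xi)\in K_\rho$. Apply Proposition~\ref{prop:order} to $x_0$ and the cube of side $\delta/2$ concentric with $Q$. This gives a test $\tau=(\ell,S,v_1,\ldots,v_r)\in\cT$ and a point $w^\circ$ in the smaller cube with $|D_\tau(x_0,w^\circ)|\ge c_0(\delta/2)^q$. Define $\Psi_s:U^k\to\Reals^k$ by
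\begin{align*}
	\Psi_s(w)\deq\Big(\big(H(a_sw_{1:\ell}v_i)\big)_{1\le i\le r},\ (w_j)_{j\in\{1,\ldots,k\}\setminus S}\Big),
\end{align*}
and write $\Psi_s'$ for its Jacobian in $w$. Then $\det\Psi'_s(w)=\pm D_\tau(x_s,w)$.

The map $\Psi_s$ depends on $a_s$ only through $x_s\in K$, and $\cT$ is finite. Hence there is an $M\ge1$, independent of $a,a',s,Q$ and of the length of $a$, with the following properties on $U^k$: the first and second partial derivatives of $\Psi_s$ and the determinant of $\Psi_s'$ are bounded by $M$ in absolute value, and $\Psi'_s$ is $M$-Lipschitz.

Let $A\deq\Psi_0'(w^\circ)$. By Cramer's rule, $\|A^{-1}\|\le1/\sigma$, where $\sigma\deq c_2\delta^{q+1}$ for a fixed $c_2\in(0,1]$. Let $B$ be the closed ball of radius $\varrho\deq\sigma/(4M)$ about $w^\circ$. Since $\varrho\le\delta/4$, we have $B\subseteq Q$.

1) \textit{Inverting $\Psi_s$.} Put $\theta\deq c_1\delta^{2q+2}=(c_1/c_2^2)\sigma^2$. By hypothesis, $\|\Psi_s-\Psi_0\|\le\theta$ on $U^k$. If $\sqrt\theta\le R$, then from any point of $U^k$ we can move a distance $\sqrt\theta$ along each coordinate axis, in at least one direction, without leaving $U^k$. Taylor's formula along such a step bounds each entry of $\Psi_s'-\Psi_0'$ by $(2+M)\sqrt\theta$. Fix $c_1$ so small that
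\begin{align*}
	\sqrt\theta\le R,\qquad k(2+M)\sqrt\theta\le\frac\sigma4,\qquad\theta<\frac{\sigma\varrho}4=\frac{\sigma^2}{16M}
\end{align*}
for all $\delta\le1$. Then $\|\Psi_s'(w)-A\|\le\sigma/4+M\varrho=\sigma/2$ on $B$. In particular, $\Psi_s'$ is invertible on $B$.

Let $Z$ be the closed ball of radius $\sigma\varrho/4$ about $\Psi_0(w^\circ)$. For $z\in Z$, the map
\begin{align*}
	w\mapsto w-A^{-1}(\Psi_s(w)-z)
\end{align*}
is $\frac12$-Lipschitz on $B$ and moves $w^\circ$ by less than $\varrho/2$. It is therefore a contraction of $B$ into its interior. So $\Psi_s(w)=z$ has a unique solution $W_s(z)$ in $B$, and by the implicit function theorem this solution is $C^1$ in $(s,z)$.

2) \textit{All future outputs agree.} Fix $z\in Z$ and $v\in U^*$. The letters of $W_s(z)$ beyond position $\ell$ are coordinates of $z$, so they do not depend on $s$. We can thus write $a_sW_s(z)v=b_sv_0$, where $b_s\deq a_s(W_s(z))_{1:\ell}$ and $v_0$ is independent of $s$.

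For $1\le i\le r$, the value $H(b_sv_i)=z_i$ is constant in $s$, so the gradient $\nabla_bH(bv_i)$ at $b=b_s$ is orthogonal to $\frac{\rm d}{{\rm d}s}b_s$. These $r$ gradients are linearly independent, because $D_\tau(x_s,W_s(z))\neq0$. By Definition~\ref{def:rank}, the gradient $\nabla_bH(bv_0)$ at $b_s$ lies in their span. Hence $\frac{\rm d}{{\rm d}s}H(b_sv_0)=0$, and
\begin{align*}
	H(aW_0(z)v)=H(a'W_1(z)v).
\end{align*}

3) \textit{Densities.} Let $z$ be uniform on $Z$, and set $W\deq W_0(z)$ and $W'\deq W_1(z)$. Then \eqref{eq:merge} holds. By the change of variables formula, $W_s(z)$ has Lebesgue density at most $M/{\rm vol}(Z)$. Its density with respect to the uniform distribution on $Q$ is therefore at most
\begin{align*}
	\frac{M\delta^k}{(\sigma^2/(8M))^k}=C_1\delta^{-k(2q+1)},\qquad C_1\deq M(8M/c_2^2)^k.\qquad\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:TCN}] On a bounded set, the product of two numbers can be computed to accuracy $\eta$ by a ReLU net with $O(\log\frac1\eta)$ weights \citep[Proposition~3]{yarotsky17}. Cover a compact neighborhood of $K\times U$ by finitely many open cubes, on each of which the Taylor series of $f$ about the center converges absolutely at a geometric rate. Truncate these series at degree $O(\log\frac1\eta)$, and combine them with a fixed piecewise linear partition of unity. This gives a ReLU net with ${\rm polylog}(1/\eta)$ weights that approximates $f$ to within $\eta$ on that neighborhood. The same construction applies to $g$.

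Let $m=m^*_\sF(\eps/2)$. Compose $m$ copies of the net for $f$, starting from $\xi$ and passing the unused inputs along, and then apply the net for $g$. Since $f$ and $g$ are Lipschitz near $K\times U$ and $K$, there is a constant $\Lambda$ such that the errors in the states and in the output are at most $\Lambda^{m+1}\eta$. This holds by induction, provided $\Lambda^{m+1}\eta$ is small enough to keep the computed states in the chosen neighborhoods. For small $\eps$, take $\eta=\Lambda^{-m-1}\eps/2$. The resulting net approximates $H$ on $U^m$ to within $\eps/2$ and has ${\rm poly}(m,\log\frac1\eps)$ weights. Applied to $(u_{t-m},\ldots,u_{t-1})$, it approximates $(\sF\bdu)_t$ to within $\eps$. By Theorem~\ref{thm:main}, $m\le{\rm poly}(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}] For $\theta>0$, define
\begin{align*}
	a\vee_\theta b\deq\tfrac12\Big(a+b+\sqrt{(a-b)^2+\theta^2}\Big),\qquad a\wedge_\theta b\deq\tfrac12\Big(a+b-\sqrt{(a-b)^2+\theta^2}\Big).
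\end{align*}
These are within $\theta/2$ of the maximum and the minimum, and they are $\frac12$-Lipschitz in $\theta$. Their derivatives in $a$ are $s(a-b)$ and $s(b-a)$, respectively, where $s(y)\deq\frac12(1+y/\sqrt{y^2+\theta^2})$. The function $s$ is increasing, and $s(y)+s(-y)=1$. With $z\deq u-\frac12$, consider the update
\begin{align*}
	x^+=(x\vee_\theta z)\wedge_\theta(2z),\qquad\theta^+=(-z)\vee_\theta0.
\end{align*}
It is analytic everywhere in the coordinates $(x,\log\theta)\in\Reals^2$. For $u=0$, the value $\theta=2/3$ is fixed, and the update of $x$ is a contraction by the bound on $\partial x^+/\partial x$ below. Let $x_*$ be its fixed point. We start at $(x,\theta)=(x_*,2/3)$ and use the output $x-x_*$.

Write $\partial x^+/\partial x=1-\lambda$, where $\lambda\in[0,1]$. Since $x\vee_\theta z\ge z$, we have $1-\lambda\le s(2z-(x\vee_\theta z))\le s(z)$. It follows that
\begin{align*}
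	\Big|\frac{\partial\theta^+}{\partial u}\Big|=s(-z)\le\lambda,\qquad\Big|\frac{\partial x^+}{\partial u}\Big|\le2\lambda,\qquad\Big|\frac{\partial x^+}{\partial\theta}\Big|\le1,\qquad\Big|\frac{\partial\theta^+}{\partial\theta}\Big|\le\frac12.
\end{align*}
For an infinitesimal variation $(\dot x,\dot\theta,\dot u)$, the quantity $N\deq|\dot x|+4|\dot\theta|$ therefore satisfies
\begin{align*}
	N^+\le(1-\lambda)|\dot x|+3|\dot\theta|+6\lambda|\dot u|\le\Big(1-\frac\lambda4\Big)N+6\lambda|\dot u|\le\max\{N,24|\dot u|\}.
\end{align*}
Integrating along segments of inputs shows that the i/o map is $24$-Lipschitz.

If $z>0$, then $\theta^+\le\theta/2$. So, for an input with $z_t>0$ for all $t$, we have $\sum_{t\ge T}\theta_t=O(2^{-T})$. The recursion $x^+=\min\{\max\{x,z\},2z\}$ is nonexpansive in $x$, so from time $T$ on the true state follows it with error $O(2^{-T})$, uniformly in time. Now hold $z$ at either $\frac12$ or $\frac18$ through time $T$, and at $\frac14$ forever after. In the first case $x_t=\frac12+O(2^{-T})$ for all $t\ge T+2$, and in the second case $x_t=\frac14+O(2^{-T})$. For large fixed $T$, the two inputs agree after time $T$, while the outputs stay at least $\frac18$ apart. Hence $\mu_1(m)\not\to0$.
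\end{proof}

\end{document}
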